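# A short proof that quantum Gaussianity is testable with constant sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an unknown pure state is Gaussian can be decided from a number of copies that depends neither on the number of modes nor on the energy. We give an elementary proof of this recent theorem. One argument covers the two-copy test for fermions, the three-copy test for bosons, and the tolerant tests on larger blocks. We drain the input through a beam splitter and follow the square root of the remaining density matrix, viewed as a pure state on twice as many modes. This path ends at a Gaussian state, and by the Cauchy–Schwarz inequality its rejection probability never exceeds twice that of the input. A first-order expansion near the Gaussian family then gives a bound at every distance. The proof needs no spectral gap, gradient flow, or induction over modes.

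## I. Introduction

Gaussian states describe free fermions and the light produced by lasers and squeezers. They are also the standard examples of many-body states that a classical computer can handle [5–7]. It is therefore useful to know how many copies of a state are needed to tell whether it is Gaussian.

In the property-testing version of this question, one receives copies of a pure $n$-mode state $\psi$. It is either Gaussian or at trace distance at least $\varepsilon$ from all pure Gaussian states, and one must decide which, with error probability at most $\delta$. The natural tests check that a few copies of $\psi$ are invariant under rotations that mix the copies [5, 8–10]. Gaussian states always pass. The difficulty is to show that distant states fail with a probability that does not decay with $n$.

Yaghubi Rad, Puig, Hassanandani, Coffman, Eisert, Bravo-Prieto and Mele proved this in [1], and three independent works obtained closely related results [2–4]. The proofs in [1–3] compute a spectral gap by representation theory, convert it into a gradient inequality, and integrate a gradient flow. Displaced bosonic states and tolerant testing need further arguments. The proof in [4] deforms the input one mode at a time and treats fermions only. This suggests a question:

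> *Is there one elementary reason, common to fermions and bosons and to all block sizes, why these tests are robust?*

We give such a reason. Near the Gaussian family, robustness follows from a first-order expansion. As in [4], it then suffices to join a distant input to the family by a path on which rejection stays small. Photon loss takes every state to the vacuum and respects the symmetry being tested, but it passes through mixed states. Our observation is that the square root of the density matrix turns this into a path of pure states, at the cost of a factor of two in rejection probability. The same construction works for fermions.

## II. Main results and techniques

Let $\mathcal G$ be the family of pure fermionic Gaussian states of either parity, or of pure bosonic Gaussian states with arbitrary displacement. For a unit vector $\psi$, put
$$F(\psi)=\sup_{g\in\mathcal G}|\langle g|\psi\rangle|^2,\qquad d(\psi)=\sqrt{1-F(\psi)}.$$
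Thus $d$ is the trace distance to $\mathcal G$. We assume nothing about the parity or energy of $\psi$, and we take $0<\delta\le1/2$. The next two statements are the main theorems of [1], with explicit constants.

**Theorem II.1 (Non-tolerant testing).** *There is a measurement on two copies for fermions, and on three copies for bosons, that accepts every Gaussian state and rejects every pure $\psi$ with probability at least $d(\psi)^2/2048$. Hence $\lceil2048\,\varepsilon^{-2}\log(1/\delta)\rceil$ independent rounds reject every $\psi$ with $d(\psi)\ge\varepsilon$ with probability at least $1-\delta$.*

**Theorem II.2 (Tolerant testing).** *Let $0\le\varepsilon_A<\varepsilon_B\le1$ and $0<\eta\le1$ satisfy $\varepsilon_B\ge(1+\eta)\varepsilon_A$ and $\varepsilon_A\le\eta/100$. Then $d(\psi)\le\varepsilon_A$ can be distinguished from $d(\psi)\ge\varepsilon_B$, with error probability at most $\delta$, using $O((\varepsilon_B-\varepsilon_A)^{-2}\log(1/\delta))$ copies measured in blocks of size $O(1/\eta)$. The implied constants are universal.*

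Both theorems also hold for Slater determinants, centered bosonic Gaussian states, and coherent states, with two-copy blocks in Theorem II.1. Appendices E.2 and F.2 give the changes needed.

### A. Testers and implementation

Regard $q$ copies of $n$ modes as $nq$ modes $a_{j,r}$, where $j$ labels the mode and $r$ the copy. For $O\in U(q)$, let $U_O$ be the unitary that fixes the vacuum and satisfies
$$U_O\,a_{j,r}^\dagger\,U_O^\dagger=\sum_{r'}O_{r'r}\,a^\dagger_{j,r'}.\tag{1}$$
With $\mathbf 1=(1,\dots,1)^T$, define
$$K_q=\begin{cases}SO(q)&\text{for fermions, }q\ge2,\\ \{O\in SO(q):O\mathbf 1=\mathbf 1\}&\text{for bosons, }q\ge3.\end{cases}$$
Let $\mathbb E$ denote the Haar average over $K_q$. The test measures the projector $P=\mathbb E\,U_O$ onto the invariant vectors. Its acceptance and rejection probabilities are
$$p(\psi)=\mathbb E\,\langle\psi^{\otimes q}|U_O|\psi^{\otimes q}\rangle,\qquad R(\psi)=1-p(\psi).$$

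These are the tests of [1]. For two fermionic copies, $P$ projects onto the kernel of $\Lambda=\sum_\mu\gamma_\mu\otimes\gamma_\mu$, where the $\gamma_\mu$ are the Majorana operators. It is measured by Bell sampling [9, 10]. For three bosonic copies, it is measured with a three-port interferometer and photon counters [1, 8].

### B. Robustness and tolerant bounds

The proof has a local step and a global step. Put $m=3q/(q+2)$ for fermions and $m=3-2/q$ for bosons, and define
$$h_q(s)=s^2\Big[q-m-\sqrt{2mq(q-1)}\;s-q(q-1)s^2\Big].\tag{2}$$
The local step expands $\psi^{\otimes q}$ around a nearly closest Gaussian state. It gives $R(\psi)\ge h_q(d(\psi))$, which is useful only when $d(\psi)$ is small.

For the global step, mix $\psi$ with vacuum on a beam splitter of angle $t$, and let $\rho_t$ be the state left in the original modes. The operator $\sqrt{\rho_t}$ has Hilbert–Schmidt norm one, so it defines a pure state $\Psi_t$ on $2n$ modes. One application of Cauchy–Schwarz shows that
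$$p(\Psi_t)\ge p(\psi)^2.$$
The state $\Psi_0$ is at least as far from the Gaussian family as $\psi$, and $\Psi_{\pi/2}$ is Gaussian. The path therefore passes through every distance $s\le d(\psi)$. Applying the local bound at that point gives
$$R(\psi)\ge\tfrac12\,h_q(s)\qquad\text{for all }0\le s\le d(\psi).\tag{3}$$

*Independence of system size.* The function $h_q$ involves only low moments of one entry of a random $q\times q$ matrix. The path may be very long, but only its continuity is used. Neither step depends on $n$ or on the energy.

*Tolerant testing.* Since $m\le3$, the local bound approaches the upper bound $R\le qd^2$ when $q$ is large and $qd^2$ is small. This separates nearby thresholds. Inequality (3) handles all more distant inputs for the same $q$-copy test, so no comparison between block sizes is needed.

## III. Discussion and conclusion

### A. Related work

*Spectral gaps and gradient flow.* Reference [1] bounds the spectrum of three overlapping two-copy projectors using Legendre polynomials, and then follows a gradient flow. For displaced bosons it passes through a four-copy test and a second spectral estimate. Iyer, O'Gorman, Parekh, Thompson and Zhao [2] use a spectral gap and a gradient flow for all five families, and obtain tolerance when the thresholds differ by a constant factor. Briët, Castro-Silva, Walter and Witteveen [3] identify the gap with that of the Kac walk, and test displaced bosons on four copies. We use no result from these papers.

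*Continuity arguments.* The closest earlier proof is that of West and Larocca [4] for fermionic Gaussian states and Slater determinants. In this setting, the scheme of combining a local bound, a path and the intermediate value theorem is theirs. They show that some single-mode Gaussian measurement has an outcome that does not lower acceptance, interpolate to that outcome, and recurse on the remaining modes. The interpolation uses the fact that a fermionic mode has two levels. Our path is given by one formula and works for both statistics and every $q$. A similar local-to-global principle appears in the stability theory of the Sobolev inequality [11].

*Local expansions.* Mode-independent robustness near the bosonic Gaussian family is due to Girardi et al. [8]. Our local step is a version of the expansions in [1, 8]. The moments in Lemma D.1(ii) and the convexity in Lemma D.1(v) appear in [1], and we rederive them. Working with nearly closest targets avoids having to prove that a closest one exists.

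*Reflection positivity.* Lemma C.1 is a form of the trace inequality of Kennedy, Lieb and Shastry [12]; see also [13, 14]. Replacing the coefficient matrix of a bipartite state by its absolute value is a standard step in reflection positivity [13, 15]. Our contribution is to apply this step along a beam-splitter evolution, which produces the required path.

### B. Conclusion and open questions

Both testing theorems follow from a local expansion and one explicit path. The price is a weaker numerical constant: Theorem II.1 has $1/2048$, while [1] obtains $1/8$ for fermions and $1/24$ for bosons. The dependence on $\varepsilon$ and $\delta$ is the same, and it is optimal by the lower bounds of [1].

The global step loses only a factor of two, so any better local estimate improves the result directly. It would be interesting to know whether a similar path can show that the acceptance probability tends to zero with $F(\psi)$.

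## References

1. M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto, A. A. Mele, *Testing quantum Gaussianity with constant sample complexity*, arXiv:2609.40270.
2. V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, A. Zhao, *Optimal testing of fermionic and bosonic Gaussian states*, arXiv:2609.39113.
3. J. Briët, D. Castro-Silva, M. Walter, F. Witteveen, *Testing bosonic and fermionic Gaussian states with a constant number of copies*, arXiv:2610.06794.
4. M. West, M. Larocca, *Fermionic Gaussianity can be tested with mode-independent sample-complexity*, arXiv:2610.02050.
5. S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. **5**, 216 (2005).
6. B. M. Terhal, D. P. DiVincenzo, *Classical simulation of noninteracting-fermion quantum circuits*, Phys. Rev. A **65**, 032325 (2002).
7. C. Weedbrook et al., *Gaussian quantum information*, Rev. Mod. Phys. **84**, 621 (2012).
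8. F. Girardi et al., *Is it Gaussian? Testing bosonic quantum states*, arXiv:2510.07305.
9. T. Haug, X. Turkeshi, P. Sierant, *Practical tests and witnesses of fermionic non-Gaussianity*, arXiv:2605.26218.
10. P. S. Tarabunga, *Fermionic non-Gaussianity via Bell sampling: monotones and efficient quantum algorithms*, arXiv:2606.05066.
11. J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank, M. Loss, *Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence*, arXiv:2209.08651.
12. T. Kennedy, E. H. Lieb, B. S. Shastry, *Existence of Néel order in some spin-1/2 Heisenberg antiferromagnets*, J. Stat. Phys. **53**, 1019 (1988).
13. E. H. Lieb, P. Schupp, *Singlets and reflection symmetric spin systems*, arXiv:math-ph/9910037.
14. J. Wojtkiewicz, W. Pusz, P. Stachura, *Operator reflection positivity inequalities and their applications to interacting quantum rotors*, arXiv:1507.03079.
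15. E. H. Lieb, *Two theorems on the Hubbard model*, Phys. Rev. Lett. **62**, 1201 (1989).
16. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

---

# Supplementary material

## Appendix A. Reader's guide

Appendix C fixes conventions and proves the Cauchy–Schwarz estimate. Appendix D contains the argument for both statistics: the local bound is Lemma D.2, and the path is constructed in Proposition D.4. The routine facts about Gaussian states that it uses are listed in Lemma D.1 and checked in Appendices E.1 and F.1. Appendices E.2 and F.2 treat the three subfamilies and are not needed for the two main theorems.

## Appendix B. Notation table

| Notation | Meaning |
|---|---|
| $\mathcal H_n$, $\Omega$ | Fock space of $n$ modes and its vacuum |
| $F$, $d$ | Fidelity with, and distance to, the target family on the same modes |
| $q$, $K_q$, $U_O$ | Block size, group of copy rotations, and its action |
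| $P$, $p$, $R$ | Acceptance projector, acceptance and rejection probabilities |
| $m$, $h_q$ | Constant and function of Eq. (2) |
| $\operatorname{vec}X$ | An operator on $n$ modes viewed as a vector on $2n$ modes |

## Appendix C. Preliminaries

### 1. Fock spaces

Bosonic Gaussian unitaries are generated by the operators $e^{iH}$, where $H$ is a self-adjoint polynomial of degree at most two in the $a_j,a_j^\dagger$. For fermions we require $H$ to be even and add the generator $\gamma_1=a_1+a_1^\dagger$. In both cases $\mathcal G$ is the orbit of $\Omega$.

For fermions, $\Pi_r$ denotes the parity of copy $r$, and $a_{j,r}$ includes the Jordan–Wigner string $\Pi_1\cdots\Pi_{r-1}$. We call a unit vector *admissible* if it is bosonic, or fermionic with definite parity.

We will use $\mathcal H_{2n}=\mathcal H_A\otimes\mathcal H_B$, with $n$ modes $a_j$ in $A$ and $n$ modes $b_j$ in $B$. Listing all $A$-modes first identifies $\mathcal H_{2n}^{\otimes q}$ with $\mathcal H_A^{\otimes q}\otimes\mathcal H_B^{\otimes q}$. Under this identification:

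- the copy rotation on $2n$ modes becomes $U_O\otimes U_O$;
- $(\psi\otimes\Omega)^{\otimes q}$ becomes $\psi^{\otimes q}\otimes\Omega^{\otimes q}$, so $p(\psi\otimes\Omega)=p(\psi)$;
- if $\phi$ is admissible with $A$-marginal $\rho$, then $\phi^{\otimes q}$ has marginal $\rho^{\otimes q}$.

For fermions the reordering involves signs, so we check the last point. Take a product over $r$ of monomials in the $a_{j,r},a_{j,r}^\dagger$. If one monomial is odd, the product flips the parity of that copy and has zero expectation in both $\phi^{\otimes q}$ and $\rho^{\otimes q}$. If all are even, the strings cancel and the two expectations factor in the same way.

### 2. Two inequalities

We use the Chernoff bound [16] in the following form. The average of $M$ independent Bernoulli variables of mean $\nu$ reaches or passes a level $z\ne\nu$ with probability at most
$$\exp\!\Big(-\frac{M(z-\nu)^2}{2\max\{z,\nu\}}\Big).\tag{4}$$

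**Lemma C.1 (after [12]).** *Let $u,v\in\mathcal H\otimes\mathcal H'$ be unit vectors with marginals $\sigma,\sigma'$ on $\mathcal H$. For contractions $X$ on $\mathcal H$ and $Y$ on $\mathcal H'$,*
$$|\langle u|X\otimes Y|v\rangle|^2\le\operatorname{Tr}\big(\sqrt\sigma\,X\sqrt{\sigma'}\,X^\dagger\big).$$

*Proof.* Take Schmidt decompositions $u=\sum_i\lambda_i\,e_i\otimes f_i$ and $v=\sum_j\lambda'_j\,e'_j\otimes f'_j$. Put $X_{ij}=\langle e_i|X|e'_j\rangle$ and $Y_{ij}=\langle f_i|Y|f'_j\rangle$. By Cauchy–Schwarz,
$$\Big|\sum_{i,j}\lambda_i\lambda'_jX_{ij}Y_{ij}\Big|^2\le\Big(\sum_{i,j}\lambda_i\lambda'_j|X_{ij}|^2\Big)\Big(\sum_{i,j}\lambda_i\lambda'_j|Y_{ij}|^2\Big).$$
The first factor is the stated trace. The second is at most one, because $2\lambda_i\lambda'_j\le\lambda_i^2+\lambda_j'^2$ and each row and column of $(|Y_{ij}|^2)$ sums to at most one. ∎

## Appendix D. General proof strategy

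Call $k$ a *tangent degree* if $k=2$ for fermions, or $k\in\{1,2\}$ for bosons. These are the particle numbers that a Gaussian Hamiltonian creates from the vacuum.

**Lemma D.1 (Elementary properties).** *The following hold for every number of modes.*

(i) *For each Gaussian unitary $V$, the operator $V^{\otimes q}$ commutes with $P$. Hence $p(V\psi)=p(\psi)$, and $U_Og^{\otimes q}=g^{\otimes q}$ for $g\in\mathcal G$ and $O\in K_q$.*

(ii) *If $k\ge1$ is not a tangent degree, then $m_k:=\sum_{r,r'}\mathbb E\,[(O_{r'r})^k]\le m$.*

(iii) *For unit vectors $\psi,\chi\in\mathcal H_n$, we have $d(\psi\otimes\chi)\ge d(\psi)$.*

(iv) *There is a linear isometry $\operatorname{vec}$ from the Hilbert–Schmidt operators on $\mathcal H_n$ to $\mathcal H_{2n}$ with two properties. First, $\operatorname{vec}|\psi\rangle\langle\psi|$ has the form $\psi\otimes\chi$, and it is Gaussian when $\psi=\Omega$. Second, if $X$ is self-adjoint (and even, for fermions) and $S=X^{\otimes q}$, then*
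$$\big\langle(\operatorname{vec}X)^{\otimes q}\big|U_O\otimes U_O\big|(\operatorname{vec}X)^{\otimes q}\big\rangle=\operatorname{Tr}(S\,U_OS\,U_O^\dagger)\qquad(O\in K_q).$$

(v) *Every unit vector $\psi$ is joined to an admissible one by a continuous path of unit vectors on which $p\ge p(\psi)$.*

The proof is in Appendices E.1 and F.1.

### 1. Expansion around a nearly closest target

**Lemma D.2 (Local bound).** *Every unit vector $\psi$ satisfies $h_q(d(\psi))\le R(\psi)\le q\,d(\psi)^2$.*

*Proof.* Write $F=F(\psi)$ and $d=d(\psi)$. Choose Gaussian unitaries $V_i$ such that
$$\psi_i:=V_i\psi=\alpha_i\Omega+f_i,\qquad f_i\perp\Omega,\qquad 0\le\alpha_i\to\sqrt F.$$
Then $\|f_i\|\to d$, and $p(\psi_i)=p(\psi)$ by (i).

We first show that the components of $f_i$ in the tangent degrees tend to zero. A vector $v$ of tangent degree $k$ equals $C^\dagger\Omega$, where $C^\dagger$ is a homogeneous polynomial of degree $k$ in the creation operators. The state $g_t=e^{t(C^\dagger-C)}\Omega=\Omega+tv+o(t)$ is Gaussian. Therefore
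$$\sqrt F\ge\operatorname{Re}\langle g_t|\psi_i\rangle=\alpha_i+t\operatorname{Re}\langle v|f_i\rangle+o(t),$$
with an error uniform in $i$. Letting $i\to\infty$ and then $t\downarrow0$ gives $\limsup_i\operatorname{Re}\langle v|f_i\rangle\le0$. The same holds for every phase multiple of $v$, so $\langle v|f_i\rangle\to0$. The claim follows because each particle-number sector is finite-dimensional.

Now drop the index $i$. Let $f^{(r)}$ denote $f$ in copy $r$, with vacuum in the other copies, and expand
$$(\alpha\Omega+f)^{\otimes q}=\alpha^q\Omega^{\otimes q}+\alpha^{q-1}\xi+w,\qquad\xi=\sum_rf^{(r)}.$$
The vector $w$ collects the mutually orthogonal terms with at least two factors $f$. A union bound over pairs of copies gives $\|w\|^2\le\binom q2\|f\|^4$. Since $P$ fixes $\Omega^{\otimes q}$, which is orthogonal to $\xi$ and $w$,
$$\alpha^{2q}\le p(\psi)\le\alpha^{2q}+\big(\|P\xi\|+\|w\|\big)^2.$$

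Let $f_{[k]}$ be the $k$-particle component of $f$. By (1), $U_O$ moves all $k$ particles from copy $r$ to copy $r'$ with amplitude $(O_{r'r})^k$. Hence, by (ii) and the previous claim,
$$\|P\xi\|^2=\sum_{r,r'}\mathbb E\,\langle f^{(r')}|U_O|f^{(r)}\rangle=\sum_{k\ge1}m_k\|f_{[k]}\|^2\le m\|f\|^2+o(1)$$
as $i\to\infty$. In the limit,
$$(1-d^2)^q\le p(\psi)\le(1-d^2)^q+\Big(\sqrt m\,d+\sqrt{\tbinom q2}\,d^2\Big)^2.$$
Substituting $1-qd^2\le(1-d^2)^q\le1-qd^2+\binom q2d^4$ proves both bounds. ∎

### 2. A path to the Gaussian family

**Lemma D.3 (Square roots).** *If $\phi\in\mathcal H_{2n}$ is admissible with $A$-marginal $\rho$, then $p(\operatorname{vec}\sqrt\rho)\ge p(\phi)^2$.*

*Proof.* For fermions, $\rho$ commutes with parity, so $\sqrt\rho$ is even. The operator $S=(\sqrt\rho)^{\otimes q}$ is the square root of the marginal of $\phi^{\otimes q}$. By (iv), Lemma C.1 and Jensen's inequality,
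$$p(\operatorname{vec}\sqrt\rho)=\mathbb E\operatorname{Tr}(S\,U_OS\,U_O^\dagger)\ge\mathbb E\,\big|\langle\phi^{\otimes q}|U_O\otimes U_O|\phi^{\otimes q}\rangle\big|^2\ge p(\phi)^2.\qquad∎$$

**Proposition D.4 (Global bound).** *Let $\psi\in\mathcal H_n$ be a unit vector and let $0\le s\le d(\psi)$. There is a unit vector $\Psi$ on $n$ or $2n$ modes with $d(\Psi)=s$ and $p(\Psi)\ge p(\psi)^2$. Consequently $R(\psi)\ge h_q(s)/2$.*

*Proof.* The function $d$ is continuous, being the distance to a set. If it takes the value $s$ on the path in (v), we have found $\Psi$. Otherwise that path ends at an admissible state with distance greater than $s$ and acceptance at least $p(\psi)$. We may therefore assume that $\psi$ is admissible.

For $0\le t\le\pi/2$, define
$$\phi_t=\exp\Big(t\sum_j(b_j^\dagger a_j-a_j^\dagger b_j)\Big)(\psi\otimes\Omega),\qquad\rho_t=\operatorname{Tr}_B|\phi_t\rangle\langle\phi_t|,\qquad\Psi_t=\operatorname{vec}\sqrt{\rho_t}.$$
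The exponential is a parity-preserving Gaussian unitary that sends $a_j^\dagger$ to $a_j^\dagger\cos t+b_j^\dagger\sin t$. The path $\Psi_t$ has three properties.

- *Acceptance.* By (i), $p(\phi_t)=p(\psi\otimes\Omega)=p(\psi)$. Lemma D.3 gives $p(\Psi_t)\ge p(\psi)^2$.
- *Continuity.* Lemma C.1 with $X=Y=I$ gives $\langle\Psi_t|\Psi_{t'}\rangle=\operatorname{Tr}(\sqrt{\rho_t}\sqrt{\rho_{t'}})\ge|\langle\phi_t|\phi_{t'}\rangle|^2$. The right side tends to one as $t'\to t$.
- *Endpoints.* We have $\rho_0=|\psi\rangle\langle\psi|$ and $\rho_{\pi/2}=|\Omega\rangle\langle\Omega|$. By (iii) and (iv), $d(\Psi_0)\ge d(\psi)$ and $d(\Psi_{\pi/2})=0$.

The intermediate value theorem gives a $t$ with $d(\Psi_t)=s$, and we take $\Psi=\Psi_t$.

In either case, Lemma D.2 applied to $\Psi$ gives
$$h_q(s)\le R(\Psi)\le1-p(\psi)^2\le2R(\psi).\qquad∎$$

### 3. Non-tolerant testing

*Proof of Theorem II.1.* Gaussian states are always accepted, by (i). For two fermionic copies and three bosonic copies, respectively, Eq. (2) reads
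$$h_2(s)=s^2\big(\tfrac12-\sqrt6\,s-2s^2\big),\qquad h_3(s)=s^2\big(\tfrac23-\sqrt{28}\,s-6s^2\big).$$
Both are at least $s^2/4$ when $s\le1/16$. Proposition D.4 with $s=d(\psi)/16$ gives $R(\psi)\ge d(\psi)^2/2048$. If $d(\psi)\ge\varepsilon$, then $M$ independent rounds all accept with probability at most $e^{-M\varepsilon^2/2048}$. ∎

### 4. Tolerant testing

*Proof of Theorem II.2.* Set
$$\Delta=\max\Big\{\eta\varepsilon_A,\frac{\varepsilon_B-\varepsilon_A}{100}\Big\},\qquad\beta=\varepsilon_A+\Delta,\qquad\tau=\frac\Delta\beta,\qquad q=\Big\lceil\frac{12}\tau\Big\rceil.$$
Since $\beta\le\varepsilon_B$, it suffices to distinguish $d\le\varepsilon_A$ from $d\ge\beta$. We have $\eta/2\le\tau\le1$, so $q\le13/\tau\le26/\eta$. Each of $\varepsilon_A^2/\Delta$, $\varepsilon_A$ and $\Delta$ is at most $1/100$, so
$$\frac\beta\tau=\frac{\varepsilon_A^2}\Delta+2\varepsilon_A+\Delta\le\frac1{25}.$$
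Using $m\le3$, we obtain for all $s\le\sqrt2\,\beta$ that
$$h_q(s)\ge qs^2\Big(1-\frac3q-\sqrt6\,s-qs^2\Big)\ge qs^2\Big(1-\frac\tau4-\frac{\sqrt{12}\,\tau}{25}-\frac{26\tau}{625}\Big)\ge qs^2\Big(1-\frac\tau2\Big).$$

Put $x=q\beta^2$. There are three cases.

- If $d\le\varepsilon_A=(1-\tau)\beta$, Lemma D.2 gives $R\le(1-\tau)x$.
- If $\beta\le d\le\sqrt2\,\beta$, Lemma D.2 gives $R\ge(1-\tau/2)x$.
- If $d>\sqrt2\,\beta$, Proposition D.4 with $s=\sqrt2\,\beta$ again gives $R\ge(1-\tau/2)x$.

Measure $M$ blocks, and accept if the fraction of rejections is below $(1-3\tau/4)x$. Each error probability is largest when $R$ equals the corresponding bound above. By (4), it is then at most $e^{-M\tau^2x/32}$. Taking $M=\lceil32\log(1/\delta)/(\tau^2x)\rceil$ uses at most
$$q+32\,\Delta^{-2}\log(1/\delta)$$
copies. This is the claimed order, because $q\le13\beta/\Delta\le1/\Delta$ and $\Delta\ge(\varepsilon_B-\varepsilon_A)/100$. ∎

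## Appendix E. Fermions

### 1. Gaussian states

*Proof of Lemma D.1 for fermions.*

(i) For $r<r'$, rotations of copies $r$ and $r'$ are generated by
$$\sum_j\big(a_{j,r}^\dagger a_{j,r'}-a_{j,r'}^\dagger a_{j,r}\big)=-\tfrac12\,\Pi_r\cdots\Pi_{r'-1}\,\Lambda_{rr'}.$$
Here $\Lambda_{rr'}$ is $\Lambda=\sum_\mu\gamma_\mu\otimes\gamma_\mu=2\sum_j(a_j^\dagger\otimes a_j+a_j\otimes a_j^\dagger)$ acting on those two tensor factors. So the range of $P$ is the common kernel of the $\Lambda_{rr'}$. A Gaussian unitary $V$ transforms the Majorana operators by a real orthogonal matrix, so $V^{\otimes q}$ commutes with every $\Lambda_{rr'}$.

(ii) A coordinate $T_\ell$ of a uniform unit vector in $\mathbb R^\ell$ has vanishing odd moments, and
$$\mathbb E\,T_\ell^2=\frac1\ell,\qquad\mathbb E\,T_\ell^4=\frac3{\ell(\ell+2)}.\tag{5}$$
Every entry of $O$ is distributed as $T_q$. Hence $m_k=0$ for odd $k$, and $m_k\le m_4=3q/(q+2)$ for even $k\ge4$.

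(iii) We use the standard fact that occupation measurements preserve Gaussianity [5, 6]. That is, if $G$ is Gaussian on $AB$ and $|y\rangle$ is an occupation-basis state of $B$, then $G_y=(I\otimes\langle y|)G$ is a scalar multiple of a Gaussian state. Thus
$$|\langle\psi\otimes\chi|G\rangle|^2\le\sum_y|\langle\psi|G_y\rangle|^2\le F(\psi)\sum_y\|G_y\|^2=F(\psi).\tag{6}$$

(iv) The state $\Phi=2^{-n/2}\prod_j(a_j^\dagger+b_j^\dagger)\,\Omega$ is Gaussian and has a maximally mixed $A$-marginal. So
$$\operatorname{vec}X=2^{n/2}(X\otimes I)\Phi$$
is an isometry. It sends $|\psi\rangle\langle\psi|$ to a product $\psi\otimes\chi$. It sends $|\Omega\rangle\langle\Omega|$ to the Gaussian state with $A$ empty and $B$ full.

An even $X$ carries no strings, so $(\operatorname{vec}X)^{\otimes q}=2^{nq/2}(S\otimes I)\Phi^{\otimes q}$. By (i), $U_O\otimes U_O$ fixes $\Phi^{\otimes q}$, and therefore
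$$(U_O\otimes U_O)(S\otimes I)\Phi^{\otimes q}=(U_OS\,U_O^\dagger\otimes I)\Phi^{\otimes q}.$$
The trace formula follows because $\Phi^{\otimes q}$ has marginal $2^{-nq}I$.

(v) If $\psi$ is not admissible, it equals $\psi_{z_0}$ for some $0<z_0<1$, where $\psi_z=\sqrt z\,\psi_++\sqrt{1-z}\,\psi_-$ and $\psi_\pm$ are unit vectors of opposite parity. We have $\Pi_r=U_{D_r}$, where $D_r$ reverses the $r$th coordinate. Since $D_r$ normalizes $K_q$ and $D_rD_{r'}\in K_q$, the projector $P$ commutes with each $\Pi_r$ and satisfies $P\,\Pi_r\Pi_{r'}=P$. Hence
$$p(\psi_z)=z^q\,p(\psi_+)+(1-z)^q\,p(\psi_-).$$
This is convex in $z$, so it is at least $p(\psi)$ throughout one of the intervals $[0,z_0]$ and $[z_0,1]$. ∎

### 2. Slater determinants

Slater determinants are the Gaussian states of definite particle number. Take $K_q=SU(q)$ and $m=3q/(q+2)$, and use only number-preserving Gaussian unitaries. Their tensor powers commute with every $U_O$. Each target is the image of some $g_N=a_1^\dagger\cdots a_N^\dagger\Omega$ under such a unitary, and $U_Og_N^{\otimes q}=(\det O)^Ng_N^{\otimes q}=g_N^{\otimes q}$. This gives (i).

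In Lemma D.2, pass to a subsequence with fixed $N$ and expand around $g_N$ in place of $\Omega$. Grade $f$ by the numbers $(k,l)$ of particles and holes relative to $g_N$; copy rotations preserve both totals. The tangent degree is $(1,1)$, with $C^\dagger$ a combination of the $a_j^\dagger a_{j'}$ for $j'\le N<j$.

Holes transform by $\overline O$, so the transition amplitude is $\pm(O_{r'r})^k(\overline{O_{r'r}})^l$. The sign does not depend on $O$ and is positive when $k+l$ is even. The average vanishes unless $k=l$. For $k=l\ge2$, its sum over $r,r'$ is at most $q^2\,\mathbb E|O_{11}|^4=2q/(q+1)\le m$. So Lemma D.2 holds.

The proofs of (iii)–(v) are unchanged, because $G_y$, $\Phi$ and $\operatorname{vec}|\Omega\rangle\langle\Omega|$ all have definite particle number. The beam splitter preserves particle number, so the rest of Appendix D applies.

## Appendix F. Bosons

### 1. Gaussian states

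Identify $\mathcal H_n$ with $L^2(\mathbb R^n)$. The pure Gaussian states are the normalized functions $\exp(-x^TZx+\zeta^Tx+c)$, where $Z$ is complex symmetric with $\operatorname{Re}Z>0$, $\zeta\in\mathbb C^n$ and $c\in\mathbb C$.

*Proof of Lemma D.1 for bosons.*

(i) If $V=e^{iH}$, then $V^{\otimes q}$ is generated by the sum of $H$ over the copies. This sum is a combination of a constant and terms $\sum_ra^\#_{j,r}a^\#_{j',r}$ and $\sum_ra^\#_{j,r}$, where each $a^\#$ is $a$ or $a^\dagger$. Quadratic terms commute with $U_O$ because $O$ is real orthogonal. Linear terms commute with it because $O\mathbf 1=\mathbf 1$.

(ii) Splitting the coordinate vectors along $\mathbf 1$ and $\mathbf 1^\perp$ shows that each entry of $O$ is distributed as $\frac1q+\frac{q-1}qT_{q-1}$. By (5),
$$m_3=3-\frac2q,\qquad m_4=\frac1{q^2}\Big(1+6(q-1)+\frac{3(q-1)^3}{q+1}\Big)=m_3-\frac{4(q-1)(q-2)}{q^2(q+1)}.$$
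Since $|O_{r'r}|\le1$, we have $m_k\le m_4\le m_3=m$ for all $k\ge4$.

(iii) If $G(x,y)$ is Gaussian on $AB$, then each slice $G_y=G(\cdot,y)$ is a multiple of a Gaussian state. So (6) holds with an integral over $y$ in place of the sum.

(iv) Let $\operatorname{vec}X\in L^2(\mathbb R^{2n})$ be the integral kernel of $X$. Then $\operatorname{vec}|\psi\rangle\langle\psi|=\psi\otimes\overline\psi$, which is the vacuum when $\psi=\Omega$. For real $O$, the operator $U_O$ is the substitution $x\mapsto O^Tx$ on the copy index. Conjugating $S$ by $U_O$ makes this substitution in both arguments of its kernel $(\operatorname{vec}X)^{\otimes q}$. This is the action of $U_O\otimes U_O$, and the trace formula follows.

(v) Every bosonic unit vector is admissible. ∎

### 2. Centered and coherent states

For both families take $q\ge2$ and $m=3q/(q+2)$.

*Centered Gaussian states.* Use $K_q=SO(q)$ and Gaussian unitaries without linear terms. The only tangent degree is $2$. Properties (i), (iv) and (v) hold as above, and (ii) holds as for fermions. We replace (iii) by
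$$d(\psi\otimes\chi)\ge\min\{d(\psi),1/\sqrt2\}.$$
This suffices, because Proposition D.4 is applied only with $s\le1/16$.

To prove it, let $G$ be centered with $|\langle\psi\otimes\chi|G\rangle|^2=z>1/2$, and let $\sigma$ be its $A$-marginal. Williamson's theorem [7] says that a Gaussian unitary without linear terms maps $\sigma$ to a product of thermal states. So $\sigma$ has a centered Gaussian top eigenvector $g$, with eigenvalue $\lambda\ge\langle\psi|\sigma|\psi\rangle\ge z$. With $y=|\langle g|\psi\rangle|^2$,
$$z\le\langle\psi|\sigma|\psi\rangle\le\lambda y+(1-\lambda)(1-y)=\tfrac12+(2\lambda-1)\big(y-\tfrac12\big).$$
Since $0<2\lambda-1\le1$, this forces $F(\psi)\ge y\ge z$.

*Coherent states.* Use $K_q=\{O\in U(q):O\mathbf 1=\mathbf 1\}$, together with displacements and number-preserving Gaussian unitaries. Then $P$ projects the copy directions orthogonal to $\mathbf 1$ onto the vacuum. Properties (i), (iii), (v) and the first part of (iv) hold as above.

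The only tangent degree is $1$. The variable $O_{r'r}-1/q$ has a uniformly random phase, so $m_k=q^{2-k}\le m$ for $k\ge2$. This gives (ii).

The trace formula in (iv) was used only for Lemma D.3, which we now prove directly. The acceptance projector on $2n$ modes is $P\otimes P$, and $P$ commutes with complex conjugation of wavefunctions. Lemma C.1 with $X=Y=P$ therefore gives
$$p(\operatorname{vec}\sqrt\rho)=\operatorname{Tr}(SPSP)\ge\big|\langle\phi^{\otimes q}|P\otimes P|\phi^{\otimes q}\rangle\big|^2=p(\phi)^2.$$
The rest of Appendix D applies unchanged.
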